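\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,enumitem}
\usepackage{hyperref}
\setenumerate[1]{label=(\arabic*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\uu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\xx}{{\bm{x}}}
\newcommand{\yy}{{\bm{y}}}
\newcommand{\xxi}{{\bm{\xi}}}
\newcommand{\oomega}{{\bm{\omega}}}
\newcommand{\iiprod}[1]{(\!(#1)\!)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

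\title{\textbf{A polar coordinate proof of the ridgelet reconstruction formulas for depth-2 networks with matrix weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgelet transform $R$ assigns to a function $f$ a parameter distribution for a depth-2 network $S$. The reconstruction formula states that $S[R[f]]$ is a constant multiple of $f$. Sonoda, Ishikawa and Ikeda (2024) gave three such formulas for neurons with an $m\times k$ weight matrix. They derived them separately, using the Jacobian of the singular value decomposition and a matrix polar integration formula. In this paper, we obtain all three, and the classical formula, from one application of ordinary polar coordinates in $\RR^m$. The proof covers tempered activations and Sobolev targets, and gives convergence and the constant at the same time. It also shows that two of the formulas must be corrected for $k\ge2$: one has a wrong exponent, and in the other the network integral diverges. We prove the corrected formulas for the original function classes.
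\end{abstract}

\section{Introduction}

A depth-2 neural network depends linearly on the distribution of its hidden parameters. Representing a function by a network is therefore a linear problem, and the ridgelet transform solves it in closed form. The identity behind this solution is the \emph{reconstruction formula}. Our purpose is to give it a short and complete proof that works equally for scalar and multivariate activations.

\subsection{Integral Representation and Ridgelet Transform}

Let $M$ be a set of $m\times k$ matrices equipped with a measure $\dd A$, and put $d:=m-k$. The network with activation $\sigma$ on $\RR^k$ and parameter distribution $\gamma$ is
\[
S[\gamma](\xx)=\int_{M\times\RR^k}\gamma(A,\bb)\,\sigma(A^\top\xx-\bb)\,\dd\bb\,\dd A,\qquad \xx\in\RR^m .
\]
For $k=1$ and $M=\RR^m$, the ridgelet transform of \citet{Murata1996} and \citet{Candes1998} is $R[f;\rho](\va,b)=\int f(\yy)\overline{\rho(\va\cdot\yy-b)}\dd\yy$. It satisfies
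\[
S[R[f;\rho]]=\iiprod{\sigma,\rho}f,
\]
where $\iiprod{\sigma,\rho}$ is a weighted scalar product of the Fourier transforms of $\sigma$ and $\rho$. This is Theorem~1.1 of \citet{SII}, which we cite as [SII]. The new results of that paper are the \emph{$d$-plane} reconstruction formulas, its Theorems~6.1--6.3. In these, $M$ is respectively the set $M_{m,k}$ of full-rank matrices, the set $GV_{m,k}$ of positive multiples of orthonormal $k$-frames, and the Stiefel manifold $V_{m,k}$ of orthonormal $k$-frames.

\subsection{Scope and Contribution of This Study}

Once the bias is integrated out, the matrix $A$ enters only through one vector $A\oomega\in\RR^m$, where $\oomega$ is the frequency dual to $\bb$. So there is no need to decompose $A$. If the measure on matrices is rotation invariant and homogeneous, then the direction of $A\oomega$ is uniform and its length follows a power law. These are polar coordinates in $\RR^m$, and Fourier inversion finishes the proof. We carry this out once, in Theorem~\ref{thm:main}, and then read off the four formulas.

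The statements in [SII] cannot be proved exactly as printed. We keep their classes of $\sigma$, $\rho$ and $f$ and their parameter domains, and make the following corrections.
\begin{enumerate}
\item For $k\ge2$, the network in Theorem~6.1 diverges even for Schwartz data (Proposition~\ref{prop:div}). The formula holds, with the printed frequency weight $\prod_i|\omega_i|^{-1}$, once the factor $\delta(A)$ in the transform is replaced by $\prod_i|\va_i|^{m-1}$, where $\va_i$ are the columns of $A$. For $k=1$ the two factors are proportional.
\item The frequency weight in Theorem~6.2 should be $|\oomega|^{-(m-s)}$ instead of $|\oomega|^{-(d-s+1)}$. The two agree for $k=1$.
\item The numerical prefactors are recomputed throughout.
\end{enumerate}
We also state explicitly the tacit hypothesis that $\iiprod{\sigma,\rho}$ exists, and the sense in which the integrals converge. The results on finite fields, group convolutions and symmetric spaces, which [SII] reviews from earlier papers, are outside our scope.

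\subsection{General Notations}

We write $\widehat f(\xxi)=\int f(\xx)e^{-i\xx\cdot\xxi}\dd\xx$ for the Fourier transform on $\RR^m$, and $\rho^\sharp$ for the same transform on $\RR^k$. The pairing $\langle\cdot,\cdot\rangle$ of tempered distributions $\calS'$ with Schwartz functions $\calS$ is bilinear. The operator $\triangle^{s/2}$ is the Fourier multiplier $|\xxi|^s$, and $|\Sph^{n-1}|$ is the area of the unit sphere of $\RR^n$, with $|\Sph^0|=2$. The space
\[
\Phi:=\{f\mid \widehat f\in C_c^\infty(\RR^m\setminus\{0\})\}
\]
is dense in every Sobolev space $H^r(\RR^m)$, since $H^r$ is a weighted $L^2$ space on the Fourier side.

\section{Method}\label{sec:method}

\subsection{Network Design}

Fix a real number $s$ and a finite positive measure $\nu$ with compact support in $\RR^{m\times k}$. Assume that $\nu$ is invariant under $B\mapsto QB$ for all $Q\in O(m)$. We distribute the weights according to
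\begin{equation}\label{eq:mu}
A=aB,\qquad \dd\mu:=a^{m-s-1}\,\dd a\,\dd\nu(B),\qquad a>0 .
\end{equation}
To define improper integrals, fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$.

\begin{definition}[Ridgelet Transform and Truncated Network]
For $\sigma\in\calS'(\RR^k)$, $\rho\in\calS(\RR^k)$, $f\in\Phi$ and $\eps>0$, put
\begin{align*}
R[f;\rho](A,\bb)&:=\int_{\RR^m}\triangle^{s/2}[f](\yy)\,\overline{\rho(A^\top\yy-\bb)}\,\dd\yy,\\
S_\eps[\gamma](\xx)&:=\int\left[\int_{\RR^k}\gamma(A,\bb)\,\sigma(A^\top\xx-\bb)\,\dd\bb\right]\chi(\eps a)\,\dd\mu .
\end{align*}
The inner integral is the convolution of $\sigma$ with a Schwartz function $\gamma(A,\cdot)$.
\end{definition}

For a general Sobolev function these integrals need not converge absolutely. As with the Fourier transform on $L^2$, we extend $f\mapsto S_\eps[R[f;\rho]]$ from $\Phi$ by continuity, and $S[R[f;\rho]]$ denotes the limit as $\eps\to0$.

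\begin{definition}[Scalar Product]\label{def:prod}
For $\tau\ge0$, put $h_\tau(\vv):=|\vv|^{s-m}\chi(\tau/|\vv|)$, with $h_\tau(0):=0$, and
\[
w_\tau(\oomega):=\frac1{|\Sph^{m-1}|}\int h_\tau(B\oomega)\,\dd\nu(B).
\]
As $\tau\downarrow0$, these functions increase to the \emph{frequency weight} $w:=w_0$. The scalar product is the improper integral
\[
\iiprod{\sigma,\rho}=(2\pi)^d\int_{\RR^k}\sigma^\sharp\,\overline{\rho^\sharp}\,w\,\dd\oomega:=\lim_{\tau\downarrow0}J(\tau),
\qquad J(\tau):=(2\pi)^d\big\langle\sigma^\sharp,\overline{\rho^\sharp}w_\tau\big\rangle .
\]
\end{definition}

For $\tau>0$, the function $h_\tau(\vv)$ is smooth in $(\tau,\vv)$, vanishes for $|\vv|\le\tau$, and satisfies $|\partial_\vv^\alpha h_\tau(\vv)|\le C_\alpha|\vv|^{s-m-|\alpha|}$ uniformly in $\tau$. The same is true of $\tau\partial_\tau h_\tau$. Hence $\tau\mapsto\overline{\rho^\sharp}w_\tau\in\calS$ is continuous on $(0,\infty)$ and bounded on $[1,\infty)$, and so is $J$.

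Definition~\ref{def:prod} includes both customary readings of the scalar product, as a Lebesgue integral and as a distributional pairing. This is checked in Appendix~\ref{sec:app}, which the proof below does not use.

\subsection{Reconstruction Formula}

\begin{theorem}[Reconstruction Formula]\label{thm:main}
Let $\sigma\in\calS'(\RR^k)$ and $\rho\in\calS(\RR^k)$ be such that $\iiprod{\sigma,\rho}$ exists and is finite. Let $r\in\RR$. Then $f\mapsto S_\eps[R[f;\rho]]$ is bounded on $H^r(\RR^m)$ uniformly in $\eps$, and for every $f\in H^r(\RR^m)$,
\[
S[R[f;\rho]]:=\lim_{\eps\to0}S_\eps[R[f;\rho]]=\iiprod{\sigma,\rho}f\quad\text{in }H^r(\RR^m).
\]
In particular, the two sides agree almost everywhere when $r\ge0$.
\end{theorem}

\begin{proof}
Let $f\in\Phi$ and put $F_\xx(\xxi):=\widehat f(\xxi)e^{i\xxi\cdot\xx}$.

\textbf{Step 1.} \emph{Integrate out the bias.}
By Fubini's theorem, $R[f;\rho](A,\cdot)$ has the Fourier transform $\widehat f(A\oomega)|A\oomega|^s\overline{\rho^\sharp(\oomega)}$, which is a Schwartz function of $\oomega$. Therefore
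\begin{equation}\label{eq:bias}
\int_{\RR^k} R[f;\rho](A,\bb)\,\sigma(A^\top\xx-\bb)\,\dd\bb
=\frac1{(2\pi)^k}\Big\langle\sigma^\sharp(\oomega),\ \overline{\rho^\sharp(\oomega)}\,F_\xx(A\oomega)|A\oomega|^s\Big\rangle .
\end{equation}

\textbf{Step 2.} \emph{Use polar coordinates.}
Fix $\oomega\in\RR^k$, $\eps\ge0$ and a Borel function $F\ge0$. In an integral against $\nu$ we may replace $B$ by $QB$ and average over $Q\in O(m)$. This replaces $B\oomega$ by $|B\oomega|\uu$, with $\uu$ uniform on $\Sph^{m-1}$. Putting $\xxi=a|B\oomega|\uu$, we get
\begin{align}
\int F(A\oomega)|A\oomega|^s\chi(\eps a)\,\dd\mu
&=\int\frac{|B\oomega|^s}{|\Sph^{m-1}|}\int_{\Sph^{m-1}}\int_0^\infty F(a|B\oomega|\uu)\,\chi(\eps a)\,a^{m-1}\,\dd a\,\dd\uu\,\dd\nu(B)\notag\\
&=\int_{\RR^m}F(\xxi)\,w_{\eps|\xxi|}(\oomega)\,\dd\xxi .\label{eq:polar}
\end{align}
Matrices with $B\oomega=0$ are counted as contributing zero. By linearity, \eqref{eq:polar} holds for complex $F$ whenever it is finite for $|F|$.

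\textbf{Step 3.} \emph{Apply the activation.}
Take $F=F_\xx$ and $\eps>0$, and multiply \eqref{eq:polar} by $\overline{\rho^\sharp(\oomega)}$. Both sides then converge as integrals of continuous $\calS(\RR^k)$-valued functions. On the right, $\xxi$ ranges over a compact set that avoids $0$. On the left, $a\le1/\eps$, and the integrand is supported in $|\oomega|\ge c/a$ for some $c>0$; as $\rho^\sharp\in\calS$, each of its seminorms is $O(a^N)$ for every $N$. So we may apply $\sigma^\sharp$ under both integrals, and \eqref{eq:bias} gives
\begin{equation}\label{eq:mult}
S_\eps[R[f;\rho]](\xx)=\frac1{(2\pi)^m}\int_{\RR^m}J(\eps|\xxi|)\,\widehat f(\xxi)\,e^{i\xxi\cdot\xx}\,\dd\xxi .
\end{equation}
The function $J$ is bounded, because it is continuous, is bounded on $[1,\infty)$, and has a finite limit at $0$. Thus the multiplier $J(\eps|\xxi|)$ is uniformly bounded, and it tends to $\iiprod{\sigma,\rho}$ at every $\xxi\ne0$. Plancherel's theorem and dominated convergence prove both claims.
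\end{proof}

\begin{remark}
Suppose that $\sigma^\sharp\overline{\rho^\sharp}$ is a function with $\int|\sigma^\sharp\rho^\sharp|w<\infty$. Then the cutoff and Step~3 are unnecessary. By \eqref{eq:polar} with $\eps=0$, the Fourier expression of the network converges absolutely whenever $\widehat f\in L^1$, and it equals
\[
\frac1{(2\pi)^k}\iint\sigma^\sharp\overline{\rho^\sharp}\,F_\xx(A\oomega)|A\oomega|^s\,\dd\mu\,\dd\oomega
=\frac1{(2\pi)^k}\int\sigma^\sharp\overline{\rho^\sharp}\,w\,\dd\oomega\int F_\xx\,\dd\xxi=\iiprod{\sigma,\rho}f(\xx).
\]
\end{remark}

It remains to choose $\nu$ and compute $w$. To match the statements of [SII], we move the density of $\mu$ into $R$ from now on. This does not change $S[R[f;\rho]]$.

\section{Case I: Full-Rank Matrices $M_{m,k}$}\label{sec:full}

Let $1\le k<m$, and let $\dd A$ be Lebesgue measure on $M_{m,k}$. Write $A=[\va_1,\dots,\va_k]$, and let $\|A\|$ be the Frobenius norm.

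\subsection{Ridgelet Transform}

\begin{theorem}[Corrected form of {[SII, Theorem 6.1]}]\label{thm:full}
Let $\sigma\in\calS'(\RR^k)$, $\rho\in\calS(\RR^k)$, and $f\in H^d(\RR^m)$, or merely $f\in L^2(\RR^m)$. Put $\delta_*(A):=\prod_{i=1}^k|\va_i|^{m-1}$ and
\begin{align*}
R[f;\rho](A,\bb)&:=\frac1{\delta_*(A)}\int_{\RR^m}\triangle^{d/2}[f](\yy)\,\overline{\rho(A^\top\yy-\bb)}\,\dd\yy,\\
\iiprod{\sigma,\rho}&:=(2\pi)^dC_{m,k}\int_{\RR^k}\sigma^\sharp(\oomega)\overline{\rho^\sharp(\oomega)}\prod_{i=1}^k|\omega_i|^{-1}\dd\oomega,
\qquad C_{m,k}:=\frac{|\Sph^{m-2}|^k\,|\Sph^{k-1}|}{2^k\,|\Sph^{d-1}|}.
\end{align*}
If the scalar product exists and is finite, then for almost every $\xx$,
\[
\int_{M_{m,k}\times\RR^k}R[f;\rho](A,\bb)\,\sigma(A^\top\xx-\bb)\,\dd\bb\,\dd A=\iiprod{\sigma,\rho}f(\xx).
\]
\end{theorem}

\begin{proof}
The density $1/\delta_*$ is locally integrable, invariant under $A\mapsto QA$, and homogeneous of degree $k-mk$. So with $a=\|A\|$ we have $\dd A/\delta_*(A)=a^{k-1}\dd a\,\dd\nu$ for a finite invariant measure $\nu$ on $\{\|B\|=1\}$. This is \eqref{eq:mu} with $s=d$, and Theorem~\ref{thm:main} applies.

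By \eqref{eq:polar}, the image of $\mu$ under $A\mapsto A\oomega=\sum_i\omega_i\va_i$ has density $w(\oomega)|\xxi|^{-d}$ for $\oomega\neq0$. We evaluate it with the Gaussian densities $g_\theta(\xxi):=\theta^{-m}e^{-\pi|\xxi|^2/\theta^2}$. The substitution $\theta=|\xxi|/u$ gives
\[
\int_0^\infty g_\theta(\xxi)\,\theta^{j-1}\dd\theta=|\xxi|^{j-m}\int_0^\infty e^{-\pi u^2}u^{m-j-1}\dd u=\frac{|\xxi|^{j-m}}{|\Sph^{m-j-1}|},\qquad 1\le j<m .
\]
The case $j=1$ writes $\mu$ as a mixture of laws with independent Gaussian columns of widths $\theta_1,\dots,\theta_k$. Under each of them, $A\oomega$ has density $g_{|\yy|}$, where $y_i=\theta_i\omega_i$. Using the case $j=k$, we obtain
\[
w(\oomega)|\xxi|^{-d}=|\Sph^{m-2}|^k\int_{\RR_+^k}g_{|\yy|}(\xxi)\,\dd\bm\theta
=\frac{|\Sph^{m-2}|^k}{2^k\prod_i|\omega_i|}\int_{\RR^k}g_{|\yy|}(\xxi)\,\dd\yy
=\frac{C_{m,k}}{\prod_i|\omega_i|}\,|\xxi|^{-d}.\qedhere
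\]
\end{proof}

\subsection{Necessity of the Correction}

In place of $\delta_*$, [SII] uses the Jacobian of the singular value decomposition. In terms of the singular values $\ell_1\ge\dots\ge\ell_k$ of $A$, it is (see Appendix~D.1 there)
\[
\delta(A)=2^{-k}\prod_{i=1}^k\ell_i^{\,d}\prod_{i<j}(\ell_i^2-\ell_j^2).
\]
The following example shows that no choice of constant makes that version true. It is not used in the proofs of the reconstruction formulas.

\begin{proposition}\label{prop:div}
Let $2\le k<m$. Let $\sigma=\rho$ with $0\ne\rho^\sharp\in C_c^\infty((0,\infty)^k)$, so that $\int|\rho^\sharp|^2\prod_i|\omega_i|^{-1}\dd\oomega$ is finite. Let $0\ne f\in\Phi$, with $\widehat f\ge0$ supported in the unit ball. Then for all $|\xx|\le1$, the real part of the bias integral \eqref{eq:bias} with $s=d$ is nonnegative, and its integral against $\dd A/\delta(A)$ is $+\infty$.
\end{proposition}

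\begin{proof}
Like $\delta_*$, the function $\delta$ is left invariant and homogeneous of degree $k(m-1)$. So \eqref{eq:polar}, which for $F\ge0$ needs only Tonelli's theorem, holds for $\dd A/\delta(A)$ with $s=d$. Since $\operatorname{Re}F_\xx\ge\widehat f/2$, it suffices to show that $w(\oomega)=\infty$ for all $\oomega\ne0$. The weight $w$ is homogeneous, and it is radial because $\delta(AV)=\delta(A)$ for $V\in O(k)$. Taking $\oomega=(0,\dots,0,1)$, $\eps=0$ and $F(\xxi)=|\xxi|^{-d}1_{|\xxi|\le1}$ in \eqref{eq:polar}, we are reduced to showing $\int_{|\va_k|\le1}\dd A/\delta(A)=\infty$.

Restrict this integral to the matrices with $|\va_1|\ge1$ whose columns $\va_2,\dots,\va_{k-1}$ lie within distance $1$ of the segment $[0,\va_1]$. Such a matrix is within $\sqrt k$ of a matrix of rank one. Hence $\ell_2,\dots,\ell_k\le\sqrt k$ and $\ell_1\le2\sqrt k|\va_1|$, so that $\delta(A)\le C|\va_1|^{d+2(k-1)}=C|\va_1|^{m+k-2}$. For fixed $\va_1$, the other columns fill a volume of at least $c|\va_1|^{k-2}$. The integral is therefore at least $(c/C)\int_{|\va_1|\ge1}|\va_1|^{-m}\dd\va_1=\infty$.
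\end{proof}

By Fatou's lemma, no exhaustion of $M_{m,k}$ gives a finite limit either. The derivation in [SII] loses the divergence when it evaluates the constant. There $\int_{O(k)}\prod_i|(V^\top\oomega)_i|^{-1}\dd V$, which is infinite for $k\ge2$, is replaced by $\prod_i|\omega_i|^{-1}$.

\begin{remark}
Alternatively, one can keep $\delta$ and restrict $A$ to the cone $\delta(A)\ge\eta\|A\|^{k(m-1)}$, for a small $\eta>0$. This cone meets $\{\|A\|=1\}$ in a compact set of full-rank matrices, invariant under $O(m)\times O(k)$. So Theorem~\ref{thm:main} applies with $w(\oomega)=C_\eta|\oomega|^{-k}$ and $0<C_\eta<\infty$.
\end{remark}

\section{Case II: Similitudes $GV_{m,k}$ and the Fully-Connected Layer}\label{sec:sim}

Let $1\le k\le m$, and let $\dd U$ be an invariant measure on $V_{m,k}$, of total mass $|V_{m,k}|$. The set $GV_{m,k}=\{aU\mid a>0,\ U\in V_{m,k}\}$ carries the measure $\dd a\,\dd U$.

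\begin{theorem}[Corrected form of {[SII, Theorem 6.2]}]\label{thm:sim}
Let $s\in\RR$, $\sigma\in\calS'(\RR^k)$, $\rho\in\calS(\RR^k)$ and $f\in H^s(\RR^m)$. Put
\begin{align*}
R_s[f;\rho](aU,\bb)&:=a^{m-s-1}\int_{\RR^m}\triangle^{s/2}[f](\yy)\,\overline{\rho(aU^\top\yy-\bb)}\,\dd\yy,\\
\iiprod{\sigma,\rho}_s&:=(2\pi)^d\frac{|V_{m,k}|}{|\Sph^{m-1}|}\int_{\RR^k}\sigma^\sharp(\oomega)\overline{\rho^\sharp(\oomega)}\,|\oomega|^{s-m}\,\dd\oomega .
\end{align*}
If the scalar product exists and is finite, then $S[R_s[f;\rho]]=\iiprod{\sigma,\rho}_sf$ in $H^s$, hence almost everywhere whenever $f$ is a function.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\dd\nu=\dd U$, and note that $|U\oomega|=|\oomega|$.
\end{proof}

For $k=1$ and $s=0$, with surface measure on $V_{m,1}=\Sph^{m-1}$, the measure $\mu$ is Lebesgue measure on $\RR^m$. We recover the classical formula [SII, Theorem~1.1] for all $f\in L^2(\RR^m)$, with $\iiprod{\sigma,\rho}=(2\pi)^{m-1}\int\sigma^\sharp\overline{\rho^\sharp}|\omega|^{-m}\dd\omega$.

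\section{Case III: Stiefel Manifold $V_{m,k}$}\label{sec:stiefel}

Let $1\le k<m$. The weights now have no scale, and the length of $\oomega$ takes over that role. The $d$-plane transform is $P_d[f](U,\bb):=\int_{\ker U^\top}f(U\bb+\yy)\dd\yy$. For $f\in\Phi$, Fubini's theorem gives $P_d[f]^\sharp(U,\oomega)=\widehat f(U\oomega)$. For general $f$ we take this as the definition, and let $\triangle_\bb^{(d-t)/2}$ and the convolution with $\sigma$ act as Fourier multipliers in $\bb$.

\begin{theorem}[{[SII, Theorem 6.3]}, with the constant corrected]\label{thm:stiefel}
Let $t\in\RR$, and let $\sigma\in\calS'(\RR^k)$ satisfy $\sigma^\sharp(\oomega)=|\oomega|^t$ for $\oomega\ne0$. Let $f\in H^d(\RR^m)$, or merely $f\in H^{d/2}(\RR^m)$. Put $R[f]:=\triangle_\bb^{(d-t)/2}P_d[f]$ and $K_{m,k}:=|V_{m,k}||\Sph^{k-1}|/|\Sph^{m-1}|$. Then for almost every $\xx$,
\[
\int_{V_{m,k}\times\RR^k}R[f](U,\bb)\,\sigma(U^\top\xx-\bb)\,\dd\bb\,\dd U=(2\pi)^dK_{m,k}\,f(\xx).
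\]
\end{theorem}

\begin{proof}
The left side is $\int\psi_U(U^\top\xx)\dd U$, where $\psi_U^\sharp(\oomega)=|\oomega|^d\widehat f(U\oomega)$. Take $\dd\nu=\dd U$ and $s=\eps=0$ in \eqref{eq:polar}, and integrate over $\oomega\in\Sph^{k-1}$. This gives
\[
\int_{V_{m,k}\times\RR^k}F(U\oomega)|\oomega|^d\,\dd\oomega\,\dd U=K_{m,k}\int_{\RR^m}F(\xxi)\,\dd\xxi .
\]
The choice $F=F_\xx$ proves the theorem for $f\in\Phi$. The choice $F=|\xxi|^d|\widehat f|^2$ gives $\int\|\psi_U\|_2^2\dd U\le C\|f\|^2_{H^{d/2}}$. Also $\int_{|\xx|\le L}|\psi_U(U^\top\xx)|^2\dd\xx\le(2L)^d\|\psi_U\|_2^2$. Hence $\int\psi_U(U^\top\xx)\dd U$ converges absolutely for almost every $\xx$ and defines a continuous map $H^{d/2}\to L^2_{\mathrm{loc}}$. The theorem follows by density.
\end{proof}

\section{Literature Overview}

\subsection{Proofs by Fourier Analysis}

Step~1 is the Fourier slice identity for the ridgelet transform, and it is also the starting point of [SII]; see \citet{Kostadinova2014} and \citet{SonodaMurata2017} for the distributional theory. For $k=1$ and $s=0$, Step~2 amounts to the substitution $\xxi=\omega\va$ of [SII]. In that case our contribution is only a short justification of their calculation. The 2026 revision of \citet{Ghosts} treats it by constructing Hilbert spaces of activations, coefficients and parameters. \citet{Gauss2026} use homogeneous measures on weight vectors, built as Gaussian mixtures, for scalar activations on a Hilbert space. The Gaussian integral in the proof of Theorem~\ref{thm:full} is the classical device for computing with Riesz kernels \citep[Chapter~V]{Stein1970}.

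\subsection{Proofs by Wavelet and Radon Transforms}

Truncating the scale to obtain a bounded multiplier, as in \eqref{eq:mult}, is the standard $L^2$ argument for the reproducing formula of \citet{Calderon1964}. \citet{Rubin2004} proved the case $s=0$ of Theorem~\ref{thm:sim} for suitable radial integrable $\sigma$ and $\rho$, using Abel-type fractional integrals. \citet{Izuki2026} extended his result from $L^p$ to Banach lattices; we do not treat these spaces. Theorem~\ref{thm:stiefel} is in substance the classical filtered backprojection formula \citep[see][]{ParhiUnser2024}, and the identity displayed in its proof is, up to the constant, the matrix polar integration formula of [SII]. Averaging over rotations is an old tool in that subject. Our observation is that it suffices for every measure of the form \eqref{eq:mu}, with no symmetry assumption on $\sigma$ or $\rho$.

\subsection{Proofs by Representation Theory}

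\citet{Joint2023} and \citet{Deep2025} derive reconstruction formulas from Schur's lemma. That deduction is brief, but it takes as inputs the boundedness of $S\circ R$ and the irreducibility of a representation, and it does not evaluate the constant. Boundedness is a substantive requirement here. The weights $1/\delta$ and $1/\delta_*$ behave in the same way under rotations and dilations of $\RR^m$, yet one network diverges and the other reconstructs $f$.

\section{Conclusion}

The four reconstruction formulas follow from the single identity \eqref{eq:polar}. The proof needs no matrix decomposition, no representation theory, and no function space adapted to the activation. The measure on the weights affects the result only through the frequency weight, which is an average of $|B\oomega|^{s-m}$ (Table~\ref{tab:cases}). To obtain a ridgelet transform for another rotation invariant homogeneous measure, it is enough to compute this average and choose $\rho$ with a finite nonzero scalar product.

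\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
weights & measure $\dd\mu$ & order & $w(\oomega)$, up to a constant\\
\midrule
vectors (\S\ref{sec:sim}) & $\dd\va$ & $0$ & $|\omega|^{-m}$\\
similitudes (\S\ref{sec:sim}) & $a^{m-s-1}\dd a\,\dd U$ & $s$ & $|\oomega|^{s-m}$\\
full-rank matrices (\S\ref{sec:full}) & $\dd A/\delta_*(A)$ & $d$ & $\prod_i|\omega_i|^{-1}$\\
full-rank matrices, $k\ge2$ (\S\ref{sec:full}) & $\dd A/\delta(A)$ & $d$ & $+\infty$\\
\bottomrule
\end{tabular}
\caption{Measures on the weights and the resulting frequency weights.}\label{tab:cases}
\end{table}

\appendix
\section{Scalar Product and Pointwise Convergence}\label{sec:app}

We check that Definition~\ref{def:prod} extends the customary readings of the scalar product. The same calculation shows that, under these readings, the limit in Theorem~\ref{thm:main} also holds pointwise. Let $Z$ be the union of the coordinate hyperplanes in Case~I, and let $Z=\{0\}$ in Case~II.

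\begin{lemma}
Assume one of the following.
\begin{enumerate}
\item On $\RR^k\setminus\{0\}$, the distribution $\sigma^\sharp\overline{\rho^\sharp}$ is a function or a measure against which $w$ is absolutely integrable. Let $I$ be the value of that integral.
\item In Case~I or II, $\rho^\sharp$ vanishes to infinite order on $Z$, so that $\varphi:=\overline{\rho^\sharp}w$, extended by zero to $Z$, lies in $\calS$. Let $I:=\langle\sigma^\sharp,\varphi\rangle$.
\end{enumerate}
Then $\iiprod{\sigma,\rho}=(2\pi)^dI$. Moreover, $S_\eps[R[f;\rho]]\to\iiprod{\sigma,\rho}f$ almost everywhere for every $f\in L^2(\RR^m)$.
\end{lemma}

\begin{proof}
Put $\chi_j:=(\tau\partial_\tau)^j\chi$, so that $\chi_0(0)=1$ and $\chi_j(0)=0$ for $j\ge1$. We claim that
\begin{equation}\label{eq:mix}
J(\tau)=\sum_{j=0}^N\int_{(0,\infty)}\chi_j(\tau q)\,\dd\lambda_j(q)
\end{equation}
for finite complex measures $\lambda_j$, where $\lambda_0$ has total mass $(2\pi)^dI$.

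Given \eqref{eq:mix}, dominated convergence yields $J(\tau)\to(2\pi)^dI$. Let $\phi_{j,\tau}\in\calS(\RR^m)$ have Fourier transform $\chi_j(\tau|\xxi|)$. By \eqref{eq:mult}, $S_\eps[R[f;\rho]]$ is represented by the function $\sum_j\int(\phi_{j,\eps q}*f)(\xx)\dd\lambda_j(q)$. At a Lebesgue point $\xx$ of $f$, the convolution $(\phi_{j,\tau}*f)(\xx)$ is bounded in $\tau>0$ and tends to $\chi_j(0)f(\xx)$ as $\tau\to0$. This is the usual theorem on approximate identities \citep[Chapter~III, \S2.2]{Stein1970}. Dominated convergence gives the second assertion.

Under (1), the pairing that defines $J(\tau)$ is an ordinary integral, as one sees by inserting $\chi(\eta|\oomega|)$ and letting $\eta\to0$. The definition of $w_\tau$ then gives \eqref{eq:mix} with $N=0$ and $q=1/|B\oomega|$.

Under (2), we first write $w_\tau=w\,\mathbb E[\chi(\tau q)]$ off $Z$, for a random function $q(\oomega)>0$. In Case~II, take $q=1/|\oomega|$. In Case~I, integration in $a$ shows that
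\[
w_\tau(\oomega)=\frac{k}{|\Sph^{m-1}|}\int_{|A\oomega|\le1}\chi\Big(\frac{\tau\|A\|}{|A\oomega|}\Big)\dd\mu .
\]
Replacing each $\va_i$ by $\va_i/\omega_i$ gives the required form, with
\[
q(\oomega)^2=\frac{\sum_i|\va_i|^2\omega_i^{-2}}{|\sum_i\va_i|^2}
\]
and with $A$ drawn from the normalized restriction of $\mu$ to $\{|\sum_i\va_i|\le1\}$. This set has finite measure because $w(1,\dots,1)<\infty$.

In both cases $|\partial^\alpha(q^2)|\le C_\alpha q^2\operatorname{dist}(\oomega,Z)^{-|\alpha|}$ uniformly in $A$. So each derivative of $\log q$ is bounded by a constant times a power of $1/\operatorname{dist}(\oomega,Z)$. Since $\varphi$ vanishes to infinite order on $Z$, the chain rule gives
\[
\partial^\alpha\big[\varphi\,\chi(\tau q)\big]=\sum_{j\le|\alpha|}\varphi_{\alpha,j}\,\chi_j(\tau q),\qquad\varphi_{\alpha,0}=\partial^\alpha\varphi,
\]
where the $\varphi_{\alpha,j}$ do not depend on $\tau$ and are bounded and rapidly decreasing in $\oomega$, uniformly in $A$. Every tempered distribution acts as $\psi\mapsto\int G\,\partial^\alpha\psi$ for some $\alpha$ and some continuous $G$ of polynomial growth \citep[Theorem~V.10]{ReedSimon}. Applying this to $\sigma^\sharp$ gives \eqref{eq:mix}, with $\lambda_j(E):=(2\pi)^d\,\mathbb E\int 1_E(q)\,G\,\varphi_{\alpha,j}\,\dd\oomega$.
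\end{proof}

By linearity, the lemma also applies when $\rho$ is a sum of one function of each kind.

\end{document}
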